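\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}

\title{A Counting Proof of the Value of Strictness in Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal short of referees can reject its unread papers or send them
to an imperfect screen. \citet{fourie2026} determines which rule makes the
journal's stamp worth more when papers are good or bad, error-free experts read
a random fraction of them, and the screen passes good papers at least as often
as bad ones. This note gives a simpler proof of that theorem, including its
formula for the switching point. Counting the bad papers under each rule reduces
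the comparison to two fractions. If the screen passes some bad papers, one
fraction falls and the other rises as good work becomes more common. They
therefore meet at most once, and their end values show whether they meet. The
same count shows that there is still at most one crossing when experts reach
good and bad papers at different rates, without the extra condition imposed in
the original.
\end{abstract}
\vspace{1em}\noindent\textbf{Keywords:} certification; peer review; single
crossing; predictive values

\section{Introduction}

A review rule moves papers between two pools, those with the journal's stamp and
those without. It does not change how many of the papers are bad. This note uses
that fact to decide which of two rules gives the more valuable stamp.

The question comes from \citet{fourie2026}. Papers are good or bad. Experts read
a random fraction of them and make no mistakes. The rest are either rejected,
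which is called \emph{strict verification}, or sent to a screen, which is called
\emph{scalable evaluation}. The value of the stamp, its premium, is the
difference in average quality between the two pools. Fourie's main theorem, his
Proposition~1, ranks the two premiums by the sign of a quadratic in the share of
good papers. If the screen passes some bad papers, and passes good ones more
often, the ranking changes at most once, from strict verification to scalable
evaluation, at a share given in closed form.

I prove the theorem by comparing two fractions. The first is the
\emph{dilution} of the scalable stamp: how common bad papers are among those it
marks, relative to how common they are overall. The second is the \emph{reprieve
rate}: the share of the papers left unstamped by strict verification that would
gain a stamp from the screen. A count of the bad papers gives
\[
 \frac{\text{scalable premium}}{\text{strict premium}}
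 =\frac{1-\text{dilution}}{1-\text{reprieve rate}}.
\]
For a screen of the kind just described, more good work lowers dilution and
raises the reprieve rate. Hence there is at most one crossing.

The note draws on two literatures: the economics of certification and the
evaluation of diagnostic tests.

In the first, the closest work is \citet{fourie2026}, to whom the model, the
theorem and the running example belong. His proof, the only earlier one I know,
writes both premiums as rational functions, clears their denominators and
analyses the polynomial that remains. He also explains the result in words, by
following what the screen does to each pool. The two fractions make that
explanation exact. \citet{bichler2026} cite his comparison and study a different
model, in which authors divide effort between substance and presentation. Outside
publishing, the same gap between conditional means is the sum of honour and
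stigma in \citet{benabou2011}.

In the second literature the premium is known as the predictive summary index
\citep{linn2006} or as markedness \citep{powers2011}. The count I apply to each
rule is the law of total probability, and it is not new: it rearranges to
equation~(20) of \citet{powers2011}. Comparing a combined test with one of its
components through the extra positives it produces is also an established idea
\citep{macaskill2002}. What I add is the reduction of Fourie's comparison to two
monotone fractions, and the extension to targeted review that follows from it.
The proofs rely on no cited result.

Section~2 recalls the model. Section~3 expresses the premiums through the two
fractions. Section~4 states the theorem and compares the two proofs, and
Section~5 concludes. The proofs are in Appendix~A. Appendix~B lets expert review
depend on quality.

\section{The model}

A unit mass of papers contains a share $\pi\in(0,1)$ of good ones. Experts read
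each paper with probability $p\in(0,1)$, whatever its quality, and stamp a paper
they read if and only if it is good. Strict verification, indexed by $R$, stamps
nothing else. Scalable evaluation, indexed by $S$, also stamps an unread good
paper with probability $\alpha$ and an unread bad paper with probability $\beta$,
where $0\leq\beta\leq\alpha\leq1$.

As in the original comparison, every paper is submitted and every stamp is
displayed. Readers observe only whether a paper is stamped. The premium $\Pi$ is
the share of good papers in the stamped pool minus their share in the unstamped
pool. Both pools have positive mass under either rule, since the experts stamp a
mass $p\pi$ and reject a mass $p(1-\pi)$.

I keep Fourie's abbreviations
\[
 c=(1-p)\beta,\qquad d=p+(1-p)(\alpha-\beta).
\]
Thus $c<1$ is the chance that scalable evaluation stamps a bad paper, and
$d\geq p$. The argument uses three masses:
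\begin{equation}\label{eq:masses}
\begin{aligned}
 n&=1-p\pi
   &&\text{(unstamped under $R$)},\\
 a&=(1-p)[\pi\alpha+(1-\pi)\beta]=c+(d-p)\pi
   &&\text{(added by the screen)},\\
 m&=p\pi+a=c+d\pi
   &&\text{(stamped under $S$)}.
\end{aligned}
\end{equation}
The mass left unstamped under $S$ is $1-m=n-a$.

\section{The premium as a count of bad papers}

The premium also measures how much more common bad papers are without the stamp
than with it. Their total mass is $1-\pi$ under both rules. Adding them up across
the two pools therefore gives a linear equation for each premium, with the
following solutions.

\begin{lemma}[Dilution and reprieve]\label{lem:count}
In the model of Section~2,
\begin{equation}\label{eq:two}
 \Pi_R=\frac{1-\pi}{1-m}\left(1-\frac an\right),
 \qquad
 \Pi_S=\frac{1-\pi}{1-m}\left(1-\frac cm\right).
\end{equation}
\end{lemma}

The two premiums are discounts from the same positive amount. Strict verification
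loses the fraction $a/n$, the reprieve rate. Scalable evaluation loses the
fraction $c/m$, the dilution. The rule with the smaller discount has the more
valuable stamp.

\section{Rejecting versus screening}

The ranking can now be read from \eqref{eq:masses}. Suppose $\beta>0$ and let
$\pi$ run from zero to one. Since $m$ rises, dilution falls strictly, from $1$ to
$c/[p+(1-p)\alpha]$. Since $n$ falls and $a>0$ does not, the reprieve rate rises
strictly, from $c$ to $\alpha$. Dilution starts higher, so strict verification
starts ahead. It is overtaken exactly when dilution ends below $\alpha$, and it
cannot then regain the lead.

The full statement adds the formulas. It contains Proposition~1 of
\citet{fourie2026} and the condition for an interior crossing, his
equation~(7). It also admits $\alpha=\beta$ in part~(i).

\begin{proposition}[The value of strictness; Fourie]\label{prop:main}
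Let $0<p<1$ and $0\leq\beta\leq\alpha\leq1$. For every $\pi\in(0,1)$,
\begin{equation}\label{eq:K}
 \sign(\Pi_R-\Pi_S)=\sign K(\pi),\qquad
 K(\pi)=c(1-c)-2cd\pi-d(d-p)\pi^2.
\end{equation}
\begin{enumerate}
\item[(i)] If $\beta>0$, then $K$ is strictly decreasing on $[0,\infty)$ and its
only positive root is
\begin{equation}\label{eq:root}
 \pi^*=\frac{c(1-c)}{cd+\sqrt{c^2d^2+d(d-p)c(1-c)}}.
\end{equation}
Hence $\Pi_R>\Pi_S$ at shares below $\pi^*$ and $\Pi_R<\Pi_S$ at shares above it.
Moreover, $\pi^*<1$ if and only if
\begin{equation}\label{eq:interior}
 \alpha[p+(1-p)\alpha]>(1-p)\beta.
\end{equation}
\item[(ii)] If $\beta=0<\alpha$, then $\Pi_S>\Pi_R$ for every $\pi\in(0,1)$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:interior} is the comparison of end values made above.
Part~(ii) describes a screen that grants some reprieves and causes no dilution.
Table~\ref{tab:example} follows the two fractions through Fourie's running
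example.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Share of good papers & Dilution $c/m$ & Reprieve rate $a/n$ & $\Pi_R$ & $\Pi_S$\\
\midrule
$0.200$             & 0.531 & 0.245 & 0.842 & 0.523\\
$\pi^*\approx0.410$ & 0.356 & 0.356 & 0.657 & 0.657\\
$0.600$             & 0.274 & 0.468 & 0.471 & 0.642\\
\bottomrule
\end{tabular}
\caption{The premiums cross where the two fractions meet. Here $p=0.25$,
$\alpha=0.75$ and $\beta=0.20$.}
\label{tab:example}
\end{table}

The original proof is already elementary, so the saving lies in how much must be
computed. That proof derives a general formula for the premium, specialises it to
each rule, and finds the sign of
\[
 \frac{1-\pi}{1-p\pi}-\frac{\pi(1-\pi)d}{(c+d\pi)(1-c-d\pi)}
\]
by an expansion left to the reader. It then differentiates $K$, rationalises its
root, and factors $K(1)$ in terms of $p$, $\alpha$ and $\beta$. Each conclusion
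depends on the expansion.

Here the uniqueness of the crossing, its direction and the condition for its
existence all follow before any polynomial is written down, as the first
paragraph of this section shows. Only the printed formulas need further algebra.
Equation~\eqref{eq:K} takes one product of two linear functions, and
equation~\eqref{eq:root} takes one use of the quadratic formula.

\section{Conclusion}

With two quality levels and error-free experts, rejecting unread papers gives the
more valuable stamp exactly when the screen's dilution exceeds its reprieve rate.
Fourie's single crossing arises because the share of good work moves these two
fractions in opposite directions.

The count needs a strict stamp that is never given to a bad paper, so it does not
rank two noisy rules. It does not need experts to choose papers at random, as
Appendix~B shows. The original paper's results on pedigree and on authors who
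game the screen are separate, and I do not revisit them.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If bad papers form a share $b$ of the stamped pool, they form a share $b+\Pi$ of
the unstamped pool. The pools have total mass one, so
\[
 1-\pi=b+(\text{unstamped mass})\cdot\Pi .
\]
Under $R$ we have $b=0$, and under $S$ we have $b=(1-\pi)c/m$. Therefore
\[
 n\,\Pi_R=1-\pi,\qquad (1-m)\,\Pi_S=(1-\pi)(1-c/m).
\]
Multiplying the first equation by $(1-m)/n=1-a/n$ gives \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By \eqref{eq:two}, $\Pi_R-\Pi_S$ has the sign of $c/m-a/n$, and hence of
\[
 cn-ma=c(1-p\pi)-(c+d\pi)\bigl(c+(d-p)\pi\bigr)=K(\pi).
\]
If $\beta=0<\alpha$, then $c=0<a$ and $K=-ma<0$, which is (ii).

Let $\beta>0$, so that $0<c<1$, and read \eqref{eq:masses} as formulas on
$\pi\geq0$. The term $cn$ falls strictly, while $m$ and $a$ are positive and do
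not fall. So $K$ is strictly decreasing. Dividing $K=0$ by $\pi^2$ gives a
quadratic in $1/\pi$ with roots
\[
 \frac{cd\pm\sqrt{c^2d^2+d(d-p)c(1-c)}}{c(1-c)}.
\]
Since $d\geq p$, only the larger is positive, and its reciprocal is
\eqref{eq:root}. Finally, $\pi^*<1$ exactly when $cn<ma$ at $\pi=1$. There
$a/n=\alpha$ and $m=p+(1-p)\alpha$, so this is \eqref{eq:interior}.
\end{proof}

\section{Targeted review}

Now let experts read a good paper with probability $r_H$ and a bad paper with
probability $r_L$, neither depending on $\pi$. Scalable evaluation then stamps bad
and good papers with probabilities
\[
 c=(1-r_L)\beta,\qquad h=r_H+(1-r_H)\alpha .
\]
Both rules have two nonempty pools exactly when $r_H>0$ and $c<1$.

\citet[Appendix~B.2]{fourie2026} obtains at most one crossing under the condition
$(1-r_H)\alpha\geq(1-r_L)\beta$, and states that the conclusion can fail without
it. For shares in $(0,1)$ the condition is not needed.

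\begin{proposition}[Single crossing under targeted review]\label{prop:target}
Let $0<r_H\leq1$, $0\leq r_L\leq1$, $0\leq\beta\leq\alpha\leq1$ and $c<1$.
\begin{enumerate}
\item[(i)] If $c>0$, then $\Pi_S/\Pi_R$ is strictly increasing in $\pi\in(0,1)$
and tends to zero as $\pi\to0$. The premiums are therefore equal at no more than
one share. Such a share exists if and only if $r_H<1$ and $\alpha h>c$.
\item[(ii)] If $c=0$, then $\Pi_S>\Pi_R$ at every share when $(1-r_H)\alpha>0$,
and $\Pi_S=\Pi_R$ at every share otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
The three masses become
\[
 n=1-r_H\pi,\qquad a=(1-r_H)\alpha\pi+c(1-\pi),\qquad m=c+(h-c)\pi .
\]
We still have $1-m=n-a$, and strict verification still stamps no bad paper. The
proof of Lemma~\ref{lem:count} thus applies unchanged and gives
\begin{equation}\label{eq:ratio}
 \frac{\Pi_S}{\Pi_R}=\frac{1-c/m}{1-a/n}.
\end{equation}
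Setting $c=0$ gives (ii).

Let $c>0$. Since $\alpha\geq\beta\geq c$, we have $h\geq r_H+(1-r_H)c>c$. So $m$
rises strictly from $c$, and the numerator of \eqref{eq:ratio} rises strictly
from zero. The reprieve rate is a weighted average,
\[
 \frac an=u\alpha+(1-u)c,\qquad u=\frac{(1-r_H)\pi}{1-r_H\pi}.
\]
The weight $u$ does not fall with $\pi$, and $\alpha\geq c$. Hence the denominator
of \eqref{eq:ratio}, which is positive, does not rise. The ratio therefore rises
strictly from zero.

If $r_H=1$, then $a/n=c<c/m$ at every share and there is no crossing. If $r_H<1$,
then $c/m-a/n$ is continuous and falls strictly from $1-c>0$ to $c/h-\alpha$. It
vanishes inside $(0,1)$ exactly when $\alpha h>c$.
\end{proof}

When Fourie's condition fails, the quadratic $cn-ma$ can have a second positive
root, but that root is not an admissible share. For example, with $r_H=0.9$,
$r_L=0.1$, $\alpha=0.75$ and $\beta=0.2$, the roots are approximately $0.632$ and
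$2.796$.

\end{document}
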